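\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathcal Q}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\X}{\mathcal X}
\newcommand{\fc}{f_{[\nu]}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{An Elementary Proof of the Piecewise Smooth Control-Lyapunov Function Theorems for Switching Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the two stability theorems of Lu and Zhang for switching laws generated by a piecewise smooth control-Lyapunov function (PSCLF). The setting is theirs: finitely many pieces with manifold boundaries, gradients that extend continuously to these boundaries, and an admissible switching law. The closed loop is then globally asymptotically stable excluding sliding motions. It is so including sliding motions if, wherever the nonsmooth and switching surfaces meet, one adjacent piece of the PSCLF decreases at the prescribed rate along all active subsystems. Both theorems follow from one descent lemma, which is proved by minimizing a continuous function of time. No nonsmooth chain rule, generalized gradient or Lipschitz property of the PSCLF is needed. An example shows that the boundary condition cannot be confined to time intervals of regular sliding.
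\end{abstract}

\section{Introduction}

This paper revisits the stabilization of switched nonlinear systems by state-feedback switching, one of the basic problems listed in \cite{LM}. The aim is a short, self-contained proof of the main result of Lu and Zhang \cite[Theorems 1 and 2]{LZ}. That result concerns an admissible switching law built from a piecewise smooth control-Lyapunov function (PSCLF) $V$. The law is globally stabilizing excluding sliding motions, and also including them if an extra inequality holds on the nonsmooth surface of $V$. Earlier, Hu, Ma and Lin \cite{HML} had analyzed sliding motions for composite Lyapunov functions.

The difficulty is that several pieces of $V$ meet on the nonsmooth surface. The hypothesis controls only one of them, and the solution need not be about to enter that one. The proof in \cite{LZ} quotes a theorem on directional differentiability, develops five further lemmas, and compares the pieces along tangent directions of their boundaries.

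Nonsmooth chain rules offer a second route. It goes back to the nonpathological functions of Valadier \cite{Val} and the set-valued derivative of Bacciotti and Ceragioli \cite{BC}. Della Rossa, Tanwani and Zaccarian developed it for max-min and piecewise $C^1$ Lyapunov functions \cite{DTZ1,DTZ2}, and \cite[Proposition 6.2]{BLP} gives a version for semismooth generalized gradients. The closest statement is due to Traor\'e \cite[Theorem 3.2]{Tra}, who builds on Murat and Trombetti \cite{MT}. If the pieces of $V$ are $C^1$ on $\R^n$, then along a Lipschitz curve $x(\cdot)$ every adjacent piece gives the derivative of $V(x(t))$ at almost every time. Combining this with the continuity argument of \cite{LZ} is the shortest route to the theorems that we know of from the literature.

That route has several prerequisites. Firstly, $V$ must be shown to be locally Lipschitz \cite[Corollary 4.1.1]{Sch}. Secondly, $V(x(t))$ must be differentiated almost everywhere and recovered from its derivative. Lastly, the derivative must be identified, which \cite{Tra} does by two applications of Stampacchia's lemma. In addition, \cite{DTZ2,Tra} require each piece to be smooth beyond its own region, so in the setting of \cite{LZ} the pieces must first be extended.

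In this paper none of these steps is taken. We use the fact that, at all but countably many times, a curve lying in a closed set is in that set again arbitrarily soon afterwards. This gives a sequence of later times along which $V$ can be computed from the one controlled piece. A single sequence is enough to rule out a minimum of a slightly perturbed Lyapunov function before the final time, and the decrease of $V$ follows. The argument is Lemma~\ref{lem:descent}. It treats smooth motion, crossing and sliding together.

The ingredients are classical, and the contribution is their use to bypass the chain rule. The countability observation also underlies the elementary proof of Stampacchia's lemma on the line. The perturbation is a standard device in monotonicity theorems for Dini derivatives; see \cite{Saks,HT} for that subject. Lemma~\ref{lem:closure} and the computation in Corollary~\ref{cor:min} condense arguments of \cite{LZ}. All of these are proved below.

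The paper has the following structure. Section~2 fixes the solution and stability notions. Section~3 proves the two theorems and treats two special cases. Section~4 gives an example on the scope of the boundary condition, and Section~5 concludes.

\medskip\noindent\textbf{Notations:} We write $\R_+=[0,\infty)$ and $\N_m=\{1,\dots,m\}$. The closure, boundary and convex hull of a set $A$ are $\bar A$, $\partial A$ and $\operatorname{co}A$. The Euclidean norm is $\|\cdot\|$ and Lebesgue measure is $\mu$. For a real function $g$, put $D_+g(t)\triangleq\liminf_{s\downarrow t}\frac{g(s)-g(t)}{s-t}$.

\section{Problem Formulation}

Let $f_i:\R^n\to\R^n$, $i\in\Q\triangleq\{1,\dots,M\}$, be continuous vector fields that vanish at the origin. (They are locally Lipschitz in \cite{LZ}.) A switching law $\nu:\R^n\to\Q$ produces the closed-loop system
\begin{equation}
\dot x=\fc(x)\triangleq f_{\nu(x)}(x). \label{eq:cl}
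\end{equation}

\begin{defn}[Filippov Solution \cite{Fil}]
A solution of \eqref{eq:cl} is a locally absolutely continuous curve $x:\R_+\to\R^n$ with $\dot x(t)\in F(x(t))$ for almost every $t$, where
\[
F(x)\triangleq\bigcap_{\delta>0}\ \bigcap_{\mu(S)=0}\overline{\operatorname{co}}\,\{\fc(z):\|z-x\|<\delta,\ z\notin S\}.
\]
\end{defn}

\begin{defn}[Admissible Switching Law]
The law $\nu$ is admissible if $\nu=i$ on $\D_i$ for disjoint open sets $\D_i$, $i\in\Q$, whose closures cover $\R^n$.
\end{defn}

Put $\partial\D\triangleq\bigcup_i\partial\D_i$ and $\I(x)\triangleq\{i:x\in\bar\D_i\}$. Off $\partial\D$ we have $\I(x)=\{\nu(x)\}$. On $\partial\D$, the set $\I(x)$ is called $\I_{sm}(x)$ in \cite{LZ}. The laws considered below satisfy $\nu(x)\in\I(x)$ everywhere. Since $\I(z)\subseteq\I(x)$ for $z$ near $x$, continuity of the $f_i$ gives $F(x)\subseteq\operatorname{co}\{f_i(x):i\in\I(x)\}$. Thus every solution satisfies, for almost every $t$,
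\begin{equation}
\dot x(t)=\sum_{i\in\I(x(t))}\alpha_i(t)f_i(x(t)),\qquad \alpha_i(t)\ge0,\quad\sum_i\alpha_i(t)=1. \label{eq:weights}
\end{equation}
In particular, solutions are Lipschitz on compact time intervals.

The set of \emph{active} subsystems is $\I^a_{sm}(x(t))\triangleq\{i:\alpha_i(t)>0\}$. As in \cite{LZ}, the notation shows only the state, although the set is defined through the velocity. A condition on $\I^a_{sm}(x)$ therefore refers to each time at which a solution under consideration is at $x$ and \eqref{eq:weights} holds. If the weights are not unique, any one choice may be used.

A \emph{sliding interval} of a solution is a nonempty open interval on which $\dot x\ne\fc(x)$ almost everywhere. A point $x\in\partial\D$ is \emph{regular} if $x-\delta f_i(x)\in\D_i$ for every $i\in\I^a_{sm}(x)$ and all small $\delta>0$. Let $\X_0$ be the set of solutions with $\dot x=\fc(x)$ almost everywhere. Let $\X_{sm}$ be the set of solutions that are at regular points throughout their sliding intervals.

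\begin{defn}[Stability]
System \eqref{eq:cl} is globally asymptotically stable (GAS) over a set $\X$ of solutions if (i) for each $\epsilon>0$ there is $\delta>0$ such that every solution in $\X$ with $\|x(0)\|\le\delta$ satisfies $\|x(t)\|<\epsilon$ for all $t$, and (ii) every solution in $\X$ tends to $0$. The cases $\X=\X_0$ and $\X=\X_{sm}$ are called GAS \emph{excluding} and \emph{including sliding motions}.
\end{defn}

\section{An Elementary Treatment of the PSCLF Framework}

This section first recalls PSCLFs and the switching law, with one lemma about each. It then proves the descent lemma and deduces the stability theorems.

\subsection{Piecewise Smooth Control-Lyapunov Function}

\begin{defn}[Piecewise Smooth Function]\label{def:pws}
A continuous function $V:\R^n\to\R$ is piecewise smooth if there are disjoint open sets $\Omega_1,\dots,\Omega_m$, whose closures cover $\R^n$, such that for each $j\in\N_m$:
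\begin{enumerate}
\item[(i)] $V$ is $C^1$ on $\Omega_j$, and its gradient extends to a continuous map $\nabla V_j$ on $\bar\Omega_j$;
\item[(ii)] $\partial\Omega_j$ is an embedded $C^1$ manifold, or $V$ agrees on $\Omega_j$ with a $C^1$ function on $\R^n$.
\end{enumerate}
\end{defn}

The extension in (i) is how \cite{LZ} defines $\nabla V_j$ on $\partial\Omega_j$, and $\ip{\nabla V_j(x)}{\eta}$ is written $DV_j(x;\eta)$ there. The second alternative in (ii) is added to cover crossing boundaries, which occur in the examples of \cite{LZ}. Put $\partial\Omega\triangleq\bigcup_j\partial\Omega_j$ and $J(x)\triangleq\{j:x\in\bar\Omega_j\}$.

Condition (ii) is used only through the following expansion. It is part of the setup in \cite[equation (12)]{LZ}, and we include a proof for completeness.

\begin{lem}\label{lem:taylor}
For $x\in\bar\Omega_j$, as $z\to x$ within $\bar\Omega_j$,
\begin{equation}
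V(z)-V(x)=\ip{\nabla V_j(x)}{z-x}+o(\|z-x\|). \label{eq:taylor}
\end{equation}
\end{lem}

\begin{proof}
This is clear if $x\in\Omega_j$ or if the second alternative in (ii) holds. Otherwise $x$ lies on the manifold $\partial\Omega_j$, which has empty interior. The claim is invariant under $C^1$ changes of coordinates. So we may assume that, in an open ball $B$ centered at $x$, the set $\partial\Omega_j$ lies in a hyperplane $H$ through $x$. Given $\epsilon>0$, shrink $B$ until $\|\nabla V_j-\nabla V_j(x)\|\le\epsilon$ on $\Omega_j\cap B$. For $z\in(\Omega_j\cap B)\setminus H$, the segment $(x,z]$ misses $\partial\Omega_j$ and hence lies in $\Omega_j$. The mean value theorem bounds the remainder in \eqref{eq:taylor} by $\epsilon\|z-x\|$. Such $z$ are dense in $\bar\Omega_j\cap B$, so the bound extends by continuity.
\end{proof}

\begin{defn}[PSCLF]
A piecewise smooth $V:\R^n\to\R_+$ is a PSCLF, with continuous rate $W:\R^n\to\R_+$, if $V(0)=0$, both $V$ and $W$ are positive away from $0$, the sublevel sets of $V$ are bounded, and
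\begin{equation}
\min_{i\in\Q}\ip{\nabla V_j(x)}{f_i(x)}\le-W(x),\qquad x\in\Omega_j,\ j\in\N_m. \label{eq:clf}
\end{equation}
\end{defn}

In \cite{LZ} the decreasing condition \eqref{eq:clf} is also imposed on $\partial\Omega$, through directional derivatives. We do not need it there.

\subsection{Switching Law Construction}

The law $\nu=\mathcal S[V]$ of \cite{LZ} is defined by
\begin{gather*}
\D_{j,i}\triangleq\{x\in\Omega_j:\ip{\nabla V_j(x)}{f_i(x)}<\ip{\nabla V_j(x)}{f_q(x)}\text{ for all }q\ne i\},\\
\D_i\triangleq\bigcup_{j\in\N_m}\D_{j,i},\qquad \nu(x)\triangleq\min\I(x).
\end{gather*}
As in \cite{LZ}, we take this law to be admissible. This means that the sets $\bar\D_i$ cover $\R^n$, which is exactly what is needed for $\nu$ to be defined everywhere (see also Remark~\ref{rem:ties}). Put
\[
\M_j(x)\triangleq\{i\in\Q:x\in\bar\D_{j,i}\}.
\]
Since $\D_{j,i}=\Omega_j\cap\D_i$, this agrees on $\partial\Omega_j$ with the map $\M_j$ of \cite{LZ}.

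\begin{lem}\label{lem:closure}
For every $x\in\R^n$ we have $\I(x)=\bigcup_{j\in J(x)}\M_j(x)$, and
\[
\ip{\nabla V_j(x)}{f_i(x)}\le-W(x)\qquad\text{whenever } i\in\M_j(x).
\]
\end{lem}

\begin{proof}
The identity holds because $\bar\D_i=\bigcup_j\bar\D_{j,i}$ and $\bar\D_{j,i}\subseteq\bar\Omega_j$. The inequality holds on $\D_{j,i}$ by \eqref{eq:clf}, and hence on $\bar\D_{j,i}$ by continuity.
\end{proof}

\subsection{Piecewise Smooth Control-Lyapunov Function Theorems}

From now on, $V$ is a PSCLF with rate $W$, and $\nu=\mathcal S[V]$ is admissible. The main step is to show that control of one adjacent piece suffices.

\begin{lem}[Descent Lemma]\label{lem:descent}
Let $x:[a,b]\to\R^n$ be Lipschitz. Suppose that, for almost every $t$,
\begin{equation}
\ip{\nabla V_j(x(t))}{\dot x(t)}\le-W(x(t))\quad\text{for some }j\in J(x(t)). \label{eq:one}
\end{equation}
Then $V(x(b))+\int_a^bW(x(s))\,ds\le V(x(a))$.
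\end{lem}

\begin{proof}
Let $g(t)\triangleq V(x(t))+\int_a^tW(x(s))\,ds$. Say that $j$ \emph{recurs} at $t\in[a,b)$ if $x(s)\in\bar\Omega_j$ for a sequence of times $s>t$ tending to $t$. In that case $x(t)\in\bar\Omega_j$, and along the sequence \eqref{eq:taylor} gives
\begin{equation}
\frac{g(s)-g(t)}{s-t}=\ip{\nabla V_j(x(t))}{\frac{x(s)-x(t)}{s-t}}+W(x(t))+o(1). \label{eq:quot}
\end{equation}

At every $t<b$ some $j$ recurs, since there are finitely many pieces. The curve is Lipschitz, and $W$ and the $\nabla V_j$ are bounded along it. So \eqref{eq:quot} gives a constant $K\ge0$ with $D_+g\le K$ on all of $[a,b)$.

If $j\in J(x(t))$ does not recur at $t$, then the curve is outside $\bar\Omega_j$ on some interval $(t,t')$. For fixed $j$ these intervals are disjoint, since none contains the left endpoint of another. There are therefore only countably many such $t$. Hence the index in \eqref{eq:one} recurs for almost every $t$, and \eqref{eq:quot} gives $D_+g\le0$ outside a null set $N$.

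Given $\epsilon>0$, choose an open set $U\supseteq N$ with $\mu(U)<\epsilon$, and put
\[
h(t)\triangleq g(t)-\epsilon t-K\mu(U\cap[a,t]).
\]
The function $\mu(U\cap[a,t])$ is nondecreasing and has right derivative $1$ on $U$. Thus $D_+h(t)\le-\epsilon$ for every $t<b$, whether or not $t\in U$. The continuous function $h$ must therefore attain its minimum over $[a,b]$ at $b$. From $h(b)\le h(a)$ we get $g(b)-g(a)\le\epsilon(b-a+K)$. Let $\epsilon\to0$.
\end{proof}

The usual Lyapunov argument now applies.

\begin{lem}\label{lem:lyap}
If every solution in $\X$ satisfies \eqref{eq:one} almost everywhere, then \eqref{eq:cl} is GAS over $\X$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:descent}, $V(x(t))$ is nonincreasing and $\int_0^\infty W(x(t))\,dt<\infty$. Fix $\epsilon>0$. The number $c\triangleq\inf_{\|z\|\ge\epsilon}V(z)$ is positive because the sublevel sets of $V$ are compact. Once $V(x(t))<c$, the solution stays in $\{\|z\|<\epsilon\}$. Since $V<c$ near $0$, this proves stability. Moreover, each solution is bounded and has $W(x(t_k))\to0$ for some $t_k\to\infty$. This forces $x(t_k)\to0$, so $V(x(t_k))<c$ for some $k$. As $\epsilon$ was arbitrary, $x(t)\to0$.
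\end{proof}

\begin{thm}[PSCLF Theorem I]\label{thm:one}
Let $V$ be a PSCLF with admissible law $\nu=\mathcal S[V]$. Then \eqref{eq:cl} is GAS excluding sliding motions.
\end{thm}

\begin{proof}
Since $\nu(x)\in\I(x)$, Lemma~\ref{lem:closure} gives \eqref{eq:one} whenever $\dot x=\fc(x)$. Apply Lemma~\ref{lem:lyap}.
\end{proof}

\begin{thm}[PSCLF Theorem II]\label{thm:two}
Let $V$ be a PSCLF with rate $W$ and admissible law $\nu=\mathcal S[V]$. Suppose that at each $x\in\partial\Omega\cap\partial\D$ some $j\in J(x)$ satisfies
\begin{equation}
\ip{\nabla V_j(x)}{f_q(x)}\le-W(x)\qquad\text{for all }q\in\I^a_{sm}(x)\setminus\M_j(x). \label{eq:bd}
\end{equation}
Then \eqref{eq:cl} is GAS including sliding motions.

More generally, \eqref{eq:cl} is GAS over any set $\X$ of solutions along each of which such a $j$ exists at almost every time with $x\in\partial\Omega\cap\partial\D$ and $\dot x\ne\fc(x)$.
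\end{thm}

\begin{proof}
The first assertion follows from the second with $\X=\X_{sm}$. By Lemma~\ref{lem:lyap}, it suffices to check \eqref{eq:one} at each time when \eqref{eq:weights} and the hypothesis hold. If $\dot x=\fc(x)$, this was done in Theorem~\ref{thm:one}. Otherwise $x\in\partial\D$, and some $j\in J(x)$ satisfies \eqref{eq:bd}. Indeed, on $\partial\Omega$ this is assumed, and off $\partial\Omega$ it is vacuous because $J(x)=\{j\}$ and $\I(x)=\M_j(x)$. Lemma~\ref{lem:closure} gives the same inequality for $q\in\M_j(x)$, so it holds for every active $q$. Averaging with the weights in \eqref{eq:weights} gives \eqref{eq:one}.
\end{proof}

This completes the proof of \cite[Theorems 1 and 2]{LZ}. Since Lemma~\ref{lem:descent} applies on each compact interval of existence, it also rules out finite escape times under the same hypotheses.

\begin{rem}\label{rem:ties}
If two subsystems tie for the minimum in \eqref{eq:clf} on an open set, then $\mathcal S[V]$ is undefined there. One may then redefine $\D_{j,i}$ as the interior of the set of points of $\Omega_j$ where $i$ is the smallest minimizing index. These sets have dense union: in any nonempty open subset of $\Omega_j$, that index is constant near a point where it is largest. The resulting law is always admissible, and the proofs above apply to it unchanged.
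\end{rem}

\subsection{Important Special Cases}

\begin{cor}[Smooth Function]
If the PSCLF $V$ is $C^1$ and $\nu=\mathcal S[V]$ is admissible, then \eqref{eq:cl} is GAS over the set of all solutions.
\end{cor}

\begin{proof}
Take $\Omega_1=\R^n$ in Theorem~\ref{thm:two}, so that $\partial\Omega=\emptyset$.
\end{proof}

\begin{cor}[Pointwise Minimum]\label{cor:min}
Let $V=\min_jV_j$, with each $V_j\in C^1(\R^n)$, be a PSCLF with pieces $\Omega_j=\{V_j<V_k\text{ for all }k\ne j\}$, and let $\nu=\mathcal S[V]$ be admissible. Then \eqref{eq:bd} holds at every regular point $x$, for every $j\in J(x)$. Hence \eqref{eq:cl} is GAS over the solutions that are at regular points at almost every time with $\dot x\ne\fc(x)$.
\end{cor}

\begin{proof}
Let $x$ be regular, $i\in\I^a_{sm}(x)$ and $j\in J(x)$. For some $k$, the points $x-\delta f_i(x)$ lie in $\D_{k,i}$ along a sequence $\delta\downarrow0$. In particular $i\in\M_k(x)$. We have $V_k\le V_j$ at these points and $V_k(x)=V_j(x)$. Taking difference quotients and using Lemma~\ref{lem:closure}, we obtain
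\[
\ip{\nabla V_j(x)}{f_i(x)}\le\ip{\nabla V_k(x)}{f_i(x)}\le-W(x).
\]
Now apply Theorem~\ref{thm:two}.
\end{proof}

Unlike the two theorems, this corollary is narrower than its counterpart \cite[Corollary 2]{LZ}, which asks for regularity only on sliding intervals. The next section shows that the latter statement fails when read literally.

\section{An Application Example}

The times at which $\dot x\ne\fc(x)$ can have positive measure and yet contain no interval. Lemma~\ref{lem:descent} handles such times with no extra work. The following switched linear system shows that they cannot be left out of condition \eqref{eq:bd}.

On $\R^3$, let
\[
f_1(x)=-x,\qquad f_2(x)=(x_1-4x_2,\ 4x_1,\ 0),\qquad f_3(x)=(x_1+4x_2,\ -4x_1,\ 0).
\]
Let $V=\min\{V_1,V_2\}$, where $V_1=\|x\|^2-x_1x_2$ and $V_2=\|x\|^2+x_1x_2$. The directional derivative of $V$ along $f_1$ is $-2V$ everywhere, so $V$ is a PSCLF with $W=2V$. On $\Omega_1=\{x_1x_2>0\}$ we have
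\begin{align*}
\ip{\nabla V_1}{f_2-f_1}&=-3x_1x_2+6x_2^2+2x_3^2,\\
\ip{\nabla V_1}{f_3-f_1}&=8x_1^2-3x_1x_2-2x_2^2+2x_3^2.
\end{align*}
The reflection $x_2\mapsto-x_2$ exchanges $V_1$ with $V_2$ and $f_2$ with $f_3$. Ties thus occur only on zero sets of nonzero polynomials, and $\mathcal S[V]$ is admissible.

Let $x=(u,0,0)$ with $u>0$. For small $s>0$, the formulas and the symmetry give
\[
(u,s^3,s)\in\D_1,\qquad(u,s,0)\in\D_2,\qquad(u,-s,0)\in\D_3.
\]
Hence $\nu(x)=1$. As the $\D_i$ are open, $F(x)$ contains all three vectors $f_i(x)$. It therefore contains both $\fc(x)=-x$ and $\frac12(f_2(x)+f_3(x))=x$.

Choose a closed nowhere dense set $C\subset\R_+$ with $\mu(C\cap[k,k+1])=3/4$ for each integer $k\ge0$. For any $\delta>0$, the curve
\[
x(t)=\bigl(\delta\,e^{\,2\mu(C\cap[0,t])-t},\ 0,\ 0\bigr)
\]
has $\dot x=x$ almost everywhere on $C$ and $\dot x=\fc(x)$ off $C$. It is thus a solution. Every open interval contains a subinterval disjoint from $C$, so this solution has no sliding interval and belongs to $\X_{sm}$. However, $\|x(k)\|=\delta e^{k/2}\to\infty$.

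By Corollary~\ref{cor:min}, condition \eqref{eq:bd} holds on every sliding interval of every solution in $\X_{sm}$. Imposing it only on those intervals is therefore not sufficient for stability. Theorem~\ref{thm:two} is not contradicted, because \eqref{eq:bd} fails at almost every time in $C$.

\section{Conclusion}

We proved both PSCLF theorems of Lu and Zhang, under their hypotheses, from a single descent lemma. The lemma uses the first-order expansion on each closed piece, the countability of disjoint intervals, a small open cover of a null set, and the extreme value theorem. It is stated for arbitrary Lipschitz curves, so sliding motions require no separate analysis.

\begin{thebibliography}{99}

\bibitem{BC} A.~Bacciotti and F.~Ceragioli. Stability and stabilization of discontinuous systems and nonsmooth Lyapunov functions. \emph{ESAIM Control Optim. Calc. Var.}, 4:361--376, 1999.

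\bibitem{BLP} J.~Bolte, T.~Le, and E.~Pauwels. Subgradient sampling for nonsmooth nonconvex minimization. arXiv:2202.13744, 2022.

\bibitem{DTZ1} M.~Della Rossa, A.~Tanwani, and L.~Zaccarian. Max-min Lyapunov functions for switched systems and related differential inclusions. \emph{Automatica}, 120:109123, 2020.

\bibitem{DTZ2} M.~Della Rossa, A.~Tanwani, and L.~Zaccarian. Nonpathological ISS-Lyapunov functions for interconnected differential inclusions. arXiv:2110.09092, 2021.

\bibitem{Fil} A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{HT} J.~W. Hagood and B.~S. Thomson. Recovering a function from a Dini derivative. \emph{Amer. Math. Monthly}, 113:34--46, 2006.

\bibitem{HML} T.~Hu, L.~Ma, and Z.~Lin. Stabilization of switched systems via composite quadratic functions. \emph{IEEE Trans. Automat. Control}, 53:2571--2585, 2008.

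\bibitem{LM} D.~Liberzon and A.~S. Morse. Basic problems in stability and design of switched systems. \emph{IEEE Control Systems Magazine}, 19(5):59--70, 1999.

\bibitem{LZ} Y.~Lu and W.~Zhang. A piecewise smooth control-Lyapunov function framework for switching stabilization. arXiv:1503.01968, 2015.

\bibitem{MT} F.~Murat and C.~Trombetti. A chain rule formula for the composition of a vector-valued function by a piecewise smooth function. \emph{Boll. Unione Mat. Ital.}, 6-B:581--595, 2003.

\bibitem{Saks} S.~Saks. \emph{Theory of the Integral}. Second edition, Monografie Matematyczne, 1937.

\bibitem{Sch} S.~Scholtes. \emph{Introduction to Piecewise Differentiable Equations}. Springer, 2012.

\bibitem{Tra} C.~Traor\'e. Piecewise smooth functions and conservative fields: calculus for nonsmooth nonconvex optimization beyond stratification. arXiv:2607.13973, 2026.

\bibitem{Val} M.~Valadier. Entra\^{\i}nement unilat\'eral, lignes de descente, fonctions lipschitziennes non pathologiques. \emph{C. R. Acad. Sci. Paris S\'er. I}, 308:241--244, 1989.

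\end{thebibliography}
\end{document}
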